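# A short proof of the learning rate of elastic-net regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the learning rate stated by Zhao and Feng for elastic-net regularization. A convexity argument on the sample replaces their iteration process, and the only external tools are the inequalities of Hoeffding and Golden–Thompson. The original proof uses a covering number bound that does not follow from its stated capacity assumption. Under that bound we obtain the theorem for all its parameters. Under the stated assumption alone we obtain it for exactly those parameters for which it is true, and we give counterexamples for the others.

*Keywords:* Learning theory; Elastic-net regularization; $\ell^2$-empirical covering number; Learning rate

## 1. Introduction and main results

The elastic net of Zou and Hastie [1] penalizes least squares by the sum of a lasso term and a ridge term. De Mol, De Vito and Rosasco [2] proved its consistency for infinite dictionaries, and Zhao and Feng [3] gave faster rates under a capacity assumption. The proof in [3] quotes a uniform concentration inequality from [4] and applies it repeatedly, in two iteration processes, to shrink a ball containing the estimator. In this paper we show that neither the inequality nor the iterations are needed.

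We use the setting of [3]. Let $X$ be a separable metric space and $\rho$ a Borel probability measure on $X\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E[y\mid x]$. The dictionary $\{\varphi_k\}_{k\ge1}$ consists of continuous functions with $\sum_k\varphi_k(x)^2\le1$ on $X$. Hence $f_\beta=\sum_k\beta_k\varphi_k$ satisfies

$$\|f_\beta\|_\infty\le\|\beta\|_{\ell^2}.\tag{1.1}$$

Given a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ drawn independently from $\rho$, the estimator is $f_{\mathbf z}=f_{\beta_{\mathbf z}}$, where

$$\beta_{\mathbf z}=\arg\min_{\beta\in\mathbb R^N}\Big\{\frac1m\sum_{i=1}^m(f_\beta(x_i)-y_i)^2+\lambda p_\zeta(\beta)\Big\},\qquad p_\zeta(\beta)=\|\beta\|_{\ell^1}+\zeta\|\beta\|_{\ell^2}^2.\tag{1.2}$$

We allow $N=\infty$, in which case $\mathbb R^N$ stands for $\ell^1$.

Let $\mathcal N_2(\mathcal F,\epsilon)$ be the supremum, over all empirical measures $Q$ on $X$, of the least number of $L^2(Q)$-balls of radius $\epsilon$ that cover $\mathcal F$. Put

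$$B_R=\big\{f_\beta:\|\beta\|_{\ell^1}\le R,\ \|\beta\|_{\ell^2}\le\sqrt{R/\zeta}\big\},\qquad R_\zeta=\min\big\{R,\sqrt{R/\zeta}\big\}.$$

**Assumption 1.** There are $0<p<2$ and $c>0$ such that $\log\mathcal N_2(B_1,\epsilon)\le c\epsilon^{-p}$ for all $\epsilon>0$.

The set $B_1$ lies between $\{f_\beta:\|\beta\|_{\ell^1}\le1\}$ and its multiple by $\min\{1,\zeta^{-1/2}\}$. So if Assumption 1 holds for one $\zeta$, it holds for all $\zeta$ with a common constant, which we take as $c$.

**Assumption 2.** For some $1<q\le2$ and $0<s\le2(q-1)/q$ we have $f_\rho=f_{\beta^*}$ with $\beta^*_k=\lambda_k^s\alpha_k$, where $\lambda_1\ge\lambda_2\ge\dots\ge0$, $\Lambda=\sum_k\lambda_k^2<\infty$ and $C_\alpha=\|\alpha\|_{\ell^q}<\infty$.

Throughout the paper,

$$\tau=\frac{2qs}{qs+2(q-1)}\in(0,1],\qquad\lambda=m^{-\gamma},\qquad\zeta=\lambda^\theta,\qquad\gamma>0,\qquad\theta\ge\tau-1.$$

We take $N$ so large that $\lambda_k^{2s}\le\lambda^\tau$ for $k>N$, as is also required in [3, Remark 3].

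Theorem 1 of [3] asserts that under Assumptions 1 and 2, if

$$\gamma<\frac1{2+p}\ \text{ for }\theta>1-\tau,\qquad\gamma<\frac2{(2+p)(1+\theta)}\ \text{ for }\theta\le1-\tau,\tag{1.3}$$

then with confidence $1-\delta$,

$$\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}^2\le c_0\big(\log(2J_0/\delta)\big)^{2J_0+1}m^{-\Theta}.\tag{1.4}$$

Here the integer $J_0\ge1$ counts iterations. The exponent $\Theta$ is the minimum of $\gamma\tau$ and a second term, which is $\frac2{2+p}-(2-2\tau)\gamma$ in the first case and $\frac2{2+p}+\gamma(\tau-1-\theta)$ in the second. By (1.3) this term exceeds $\gamma\tau$, so $\Theta=\gamma\tau$.

The capacity assumption needs care. The proof of [3, Proposition 3] treats $B_R$ as a subset of $R_\zeta B_1$, and so works with the bound

$$\log\mathcal N_2(B_R,\epsilon)\le c\,(R_\zeta/\epsilon)^p\qquad\text{whenever }R_\zeta\ge M,\ \epsilon>0,\tag{1.5}$$

with $c$ independent of $m$. This bound holds if Assumption 1 is imposed on $\{f_\beta:\|\beta\|_{\ell^2}\le1\}$. It does not follow from Assumption 1 as stated. Our main result treats both hypotheses with one proof.

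**Theorem 1.** *Let Assumptions 1 and 2 hold and let*

$$\gamma\min\{1+\theta,\,2-\tau\}\le\frac2{2+p}.\tag{1.6}$$

*Suppose that either*

*(a) the bound (1.5) holds, or*

*(b) $\gamma\big(\tau+p(1-\tau/2)\big)\le1$, which is automatic when $\theta\ge0$.*

*Then for every $0<\delta<1$, with confidence $1-\delta$,*

$$\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}^2\le c_0\big(\log(2/\delta)\big)^3m^{-\gamma\tau},\tag{1.7}$$

*where $c_0$ does not depend on $m$, $N$ or $\delta$.*

The range (1.6) contains (1.3), and (1.7) implies (1.4) because $J_0\ge1$. The last clause of (b) follows from (1.6) and $\tau+p(1-\tau/2)\le1+p/2$.

Our second result settles what is true under Assumption 1 alone. The proof of Theorem 1 does not use it.

**Theorem 2.** *Fix $p,q,s,\theta,\gamma$ satisfying (1.6). If*

$$\gamma\big(\tau+\min\{p(1-\tau/2),\ 1-\tau/2,\ 1+\theta\}\big)\le1,\tag{1.8}$$

*then Assumptions 1 and 2 imply (1.7). Otherwise there are a dictionary and a measure $\rho$ satisfying both assumptions, and $\eta>0$, such that for every large $m$ and all sufficiently large $N$,*

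$$\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}^2\ge m^{\eta-\gamma\tau}\quad\text{with probability at least }1/8.$$

**Remark 1.** The values $p=1$, $q=2$, $s=1/3$, $\theta=-1/2$, $\gamma=5/4$ satisfy (1.3) and violate (1.8). Read literally, the theorem of [3] is therefore false for some negative $\theta$.

The contributions of this paper are the following.

- The theorem of [3] is proved without iteration, symmetrization or Talagrand's inequality, for finitely and infinitely many features at once.
- The range of $\gamma$ is enlarged, and the power $2J_0+1$ of the logarithm becomes $3$.
- The parameters for which the literal statement holds are determined exactly.

Section 2 contains the estimates needed for Theorem 1. Section 3 proves the two theorems and discusses earlier work.

## 2. Error analysis and estimation

For $v,w\in\mathbb R^m$ write $\langle v,w\rangle_m=\frac1m\sum_iv_iw_i$ and $\|v\|_m^2=\langle v,v\rangle_m$. In this notation a function stands for its vector of values at $x_1,\dots,x_m$. Let $\xi_i=y_i-f_\rho(x_i)$.

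We compare $\beta_{\mathbf z}$ with the vector $b\in\mathbb R^N$ given by $b_k=\beta_k^*$ if $\lambda_k^{2s}>\lambda^\tau$ and $b_k=0$ otherwise. Put

$$\mathcal D=\|f_b-f_\rho\|_\infty^2+\lambda p_\zeta(b),\qquad\Omega(h)=\|f_h\|_m^2+\lambda p_\zeta(h).$$

The next proposition takes the place of the iteration. Its rescaling step is a known device for convex problems; see [5, Chapter 6] and [6].

**Proposition 1.** *Let $r>0$ satisfy $r\ge8\mathcal D$, and suppose that*

$$\langle\xi,f_h\rangle_m\le r/8\quad\text{whenever }\Omega(h)\le r.\tag{2.1}$$

*Then $\Omega(\beta_{\mathbf z}-b)\le r$.*

**Proof.** Let $h=\beta_{\mathbf z}-b$. Comparing the objective (1.2) at $\beta_{\mathbf z}$ and at $b$ gives

$$\|f_h\|_m^2+\lambda p_\zeta(\beta_{\mathbf z})\le2\langle\xi,f_h\rangle_m+2\langle f_\rho-f_b,f_h\rangle_m+\lambda p_\zeta(b).$$

The middle term on the right is at most $2\|f_b-f_\rho\|_\infty^2+\frac12\|f_h\|_m^2$, and $p_\zeta(\beta_{\mathbf z})\ge\frac12p_\zeta(h)-p_\zeta(b)$. Therefore

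$$\Omega(h)\le4\langle\xi,f_h\rangle_m+4\mathcal D.$$

Suppose that $\Omega(h)>r$. Since $\Omega$ is convex and $\Omega(0)=0$, (2.1) applies to $rh/\Omega(h)$ and yields $\langle\xi,f_h\rangle_m\le\Omega(h)/8$. Then $\Omega(h)\le\Omega(h)/2+r/2$, a contradiction. □

### 2.1. Bounding approximation error

The truncation $b$ and the following estimate are essentially those of [3, Theorem 2]. We state the estimate in the uniform norm, so that no sample error for $f_b$ arises.

**Lemma 1.** *We have $\mathcal D\le C_1\lambda^\tau$ with $C_1=C_\alpha^2+C_\alpha^2\lambda_1^{2s}+C_\alpha\Lambda^{(q-1)/q}$.*

**Proof.** Since $\|\alpha\|_{\ell^2}\le C_\alpha$, (1.1) gives $\|f_b-f_\rho\|_\infty^2\le C_\alpha^2\lambda^\tau$. Since $\lambda\zeta\le\lambda^\tau$, we have $\lambda\zeta\|b\|_{\ell^2}^2\le C_\alpha^2\lambda_1^{2s}\lambda^\tau$. If $b_k\ne0$, then $\lambda^{1-\tau}\le\lambda_k^{2s(1-\tau)/\tau}$, so

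$$\lambda|b_k|\le\lambda^\tau\lambda_k^{s(2-\tau)/\tau}|\alpha_k|=\lambda^\tau\lambda_k^{2(q-1)/q}|\alpha_k|.$$

Hölder's inequality now gives $\lambda\|b\|_{\ell^1}\le C_\alpha\Lambda^{(q-1)/q}\lambda^\tau$. □

### 2.2. Concentration estimates for the noise

In this subsection we condition on $x_1,\dots,x_m$. The $\xi_i$ are then independent and centered, and each lies in an interval of length $2M$. Hoeffding's inequality [7] states that for $w\in\mathbb R^m$ and $a>0$,

$$\mathbb P\big\{\langle\xi,w\rangle_m>2M\|w\|_m\sqrt{a/m}\big\}\le e^{-2a}.\tag{2.2}$$

We make it uniform by Dudley's chaining argument [8], as is usual in fixed-design regression [9].

**Lemma 2.** *Let $0<p<2$, $H\ge\log2$ and $V\subset\{v\in\mathbb R^m:\|v\|_m^2\le r\}$. Suppose that for each $0<\epsilon<1$ the set $V$ is covered by at most $\exp(H\epsilon^{-p})$ balls of $\|\cdot\|_m$-radius $\epsilon\sqrt r$. Then with confidence $1-e^{-H}$,*

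$$\sup_{v\in V}\langle\xi,v\rangle_m\le K_pM\sqrt{rH/m},\qquad K_p=6\sum_{j\ge1}2^{-j}\sqrt{2^{jp}+j}<\infty.$$

**Proof.** For $v\in V$ let $v^{(0)}=0$, and let $v^{(j)}$ be a nearest center in the cover with $\epsilon=2^{-j}$. Then $v=\sum_{j\ge1}(v^{(j)}-v^{(j-1)})$. The $j$th term has norm at most $3\cdot2^{-j}\sqrt r$ and takes at most $\exp(2H2^{jp})$ values as $v$ varies. Apply (2.2) to each value with $a=H(2^{jp}+j)$. The total failure probability is at most $\sum_{j\ge1}e^{-2Hj}\le e^{-H}$. Summing the resulting bounds over $j$ proves the lemma. □

### 2.3. Concentration estimates for the design

No capacity assumption is needed to pass from $\|\cdot\|_m$ to $\|\cdot\|_{L^2_{\rho_X}}$. We use the Golden–Thompson inequality [10,11], which states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for real symmetric matrices $A,B$. The method is that of Ahlswede and Winter [12]. The use of $e^x-x-1$ to remove the dimension is due to Hsu, Kakade and Zhang [13].

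**Lemma 3.** *With confidence $1-\delta/2$, every $h\in\mathbb R^N$ satisfies*

$$\|f_h\|_{L^2_{\rho_X}}^2\le2\|f_h\|_m^2+\frac{4\log(6m/\delta)}m\|h\|_{\ell^2}^2.$$

**Proof.** First let $N<\infty$. Put $A_i=(\varphi_k(x_i)\varphi_l(x_i))_{k,l\le N}$, $T=\mathbb EA_i$, $W_i=T/4-A_i/2$ and $S=\sum_iW_i$. Then

$$h^\top Sh=\frac m4\Big(\|f_h\|_{L^2_{\rho_X}}^2-2\|f_h\|_m^2\Big),$$

so it suffices to bound the largest eigenvalue $\sigma$ of $S$ by $\log(6m/\delta)$.

Each $A_i$ is positive semidefinite with trace at most $1$. Hence $A_i^2\preceq A_i$ and $\|W_i\|\le1$, and

$$\mathbb Ee^{W_i}\preceq I+\mathbb EW_i+\mathbb EW_i^2=I-\tfrac14T+\tfrac14\mathbb EA_i^2-\tfrac3{16}T^2\preceq I.$$

Removing one $W_i$ at a time by Golden–Thompson and independence, we get $\mathbb E\operatorname{tr}e^S\le\operatorname{tr}I$. Since $e^x-x-1\ge\max\{0,\frac12e^x-1\}$ for all real $x$,

$$\tfrac12\mathbb Ee^\sigma-1\le\mathbb E\operatorname{tr}(e^S-S-I)\le-\mathbb E\operatorname{tr}S\le m/4.$$

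Thus $\mathbb Ee^\sigma\le3m$, and Markov's inequality gives the claim. The events in the lemma decrease with $N$, so the case $N=\infty$ follows by intersecting them and using (1.1). □

## 3. Proofs of main results and discussion

### 3.1. Proof of the learning rate

**Proof of Theorem 1.** Put

$$t=\log(2/\delta),\qquad u=u_0t,\qquad r=u\lambda^\tau,\qquad R=r/\lambda,$$

where $u_0$ is a large constant depending only on $p,c,M,C_1$. Since $t>1/2$, we may assume $u\ge\max\{1,M^2,8C_1\}$. Then $r\ge8\mathcal D$ by Lemma 1. From $R_\zeta^2=\min\{ur\lambda^{-(2-\tau)},\,r\lambda^{-(1+\theta)}\}$, the inequality $\tau\le\min\{1+\theta,2-\tau\}$ and (1.6), we get

$$M^2\le R_\zeta^2\le ur\,m^{2/(2+p)},\qquad m\lambda^\tau\ge m^{p/(2+p)}.\tag{3.1}$$

In both cases of the theorem,

$$\log\mathcal N_2(B_R,\epsilon\sqrt r)\le c\,u^{p/2}m\lambda^\tau\epsilon^{-p}.$$

In case (a) this follows from (1.5) and (3.1). In case (b) it follows from Assumption 1, because $R\ge1$ gives $B_R\subset RB_1$, and $(R^2/r)^{p/2}=u^{p/2}\lambda^{-p(1-\tau/2)}\le u^{p/2}m\lambda^\tau$.

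If $\Omega(h)\le r$, then $f_h\in B_R$ and $\|f_h\|_m^2\le r$. So Lemma 2 applies with $H=cu^{p/2}m\lambda^\tau+t$. With confidence $1-\delta/2$ it gives

$$\sup_{\Omega(h)\le r}\langle\xi,f_h\rangle_m\le K_pMr\big(cu^{p/2-1}+1/u_0\big)^{1/2}\le r/8,$$

where the last step holds for large $u_0$ because $p<2$.

By Proposition 1, $h=\beta_{\mathbf z}-b$ then satisfies $\Omega(h)\le r$. In particular $\|f_h\|_m^2\le r$ and $\|h\|_{\ell^2}\le R_\zeta$. Lemma 3 and (3.1) show that with confidence $1-\delta$,

$$\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}^2\le2\|f_h\|_{L^2_{\rho_X}}^2+2\mathcal D\le5r+8ur\,\frac{t+\log(3m)}{m^{p/(2+p)}}\le c_0t^3\lambda^\tau.\qquad\square$$

### 3.2. The exact range under Assumption 1

For Theorem 2 we use a classical result on convex hulls [14], [15, Theorem 2.6.9]. Let $Q$ be a probability measure and $\mathcal F$ a class of measurable functions bounded by $1$, with $L^2(Q)$-covering numbers at most $C\epsilon^{-\nu}$ for $0<\epsilon<1$. Then the logarithm of the covering number of its closed convex hull is at most $K\epsilon^{-2\nu/(\nu+2)}$, where $K$ depends only on $C$ and $\nu$. Taking $\mathcal F=\{0,\pm\varphi_1,\pm\varphi_2,\dots\}$ gives the following criterion.

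(C) *If, for every empirical measure and every $0<\epsilon<1$, at most $C\epsilon^{-\nu}$ distinct features have norm greater than $\epsilon$, then Assumption 1 holds for every exponent $p\in[2\nu/(\nu+2),2)$.*

**Proof of Theorem 2.** *Sufficiency.* If the minimum in (1.8) is its first entry, Theorem 1(b) applies. Since $\sum_k\varphi_k^2\le1$, criterion (C) always holds with $\nu=2$. So if the minimum is the second entry, Theorem 1(b) applies with $p$ lowered to $1$.

If the minimum is the third entry, then $1/(m\lambda\zeta)\le\lambda^\tau$. The proof of Theorem 1 uses capacity only to obtain (2.1), which we now check directly. Given the $x_i$, the variable $G=\|\frac1m\sum_i\xi_i(\varphi_k(x_i))_k\|_{\ell^2}$ has second moment at most $M^2/m$. It changes by at most $2M/m$ when one $y_i$ changes. The bounded differences inequality [16] gives $\mathbb P\{G>\mathbb EG+M\sqrt{2t/m}\}\le e^{-t}$. Outside this event, $\Omega(h)\le r$ implies

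$$\langle\xi,f_h\rangle_m\le G\sqrt{r/(\lambda\zeta)}\le Mr(1+\sqrt{2t})/\sqrt u\le r/8$$

for large $u_0$.

*Necessity.* Let $a=1/\min\{p,1\}-1$. Take $X=\mathbb N$ with $\rho_X(\{k\})=\pi_k$ proportional to $1/(k\log^2(k+1))$, and let $y$ be a uniform random sign independent of $x$. Then $f_\rho=0$, so Assumption 2 holds.

For each $k$ let the dictionary contain $n_k=\lceil k^{2a}\rceil$ copies of $n_k^{-1/2}\mathbf 1_{\{k\}}$. The squares of the features sum to $1$. If $J$ distinct features have $L^2(Q)$-norm greater than $\epsilon$, then

$$1\ge\epsilon^2\sum_{k\le J}k^{2a}\ge\epsilon^2J^{2a+1}/(2a+1).$$

So (C) holds with $\nu=2/(2a+1)$. As $2\nu/(\nu+2)=\min\{p,1\}$, Assumption 1 holds.

Let $m_k$ be the number of indices $i$ with $x_i=k$, and let $S_k$ be the sum of the corresponding $y_i$. Problem (1.2) splits over the points of $X$. Once the first $N$ features include all $n_k$ copies, strict convexity makes their coefficients equal. Hence $f_{\mathbf z}(k)$ minimizes $(m_k+m\lambda\zeta)v^2-2S_kv+m\lambda\sqrt{n_k}\,|v|$ over $v\in\mathbb R$, and

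$$|f_{\mathbf z}(k)|=\frac{\big(|S_k|-\frac12m\lambda\sqrt{n_k}\big)_+}{m_k+m\lambda\zeta}.\tag{3.2}$$

The failure of (1.8) says exactly that the inequalities

$$\kappa\big(a+\tfrac12\big)<\gamma-\tfrac12,\qquad\kappa<\gamma(1+\theta)$$

hold at $\kappa=1-\gamma\tau$, a number that lies in $(0,1)$ by (1.6). Fix $\kappa\in(1-\gamma\tau,1)$ for which they still hold, and let $d=\lceil m^\kappa\rceil$. Uniformly for $d<k\le2d$ we have $w_k:=m\pi_k=m^{1-\kappa+o(1)}\to\infty$. For large $m$ the two inequalities therefore give

$$m\lambda\sqrt{n_k}\le\sqrt{w_k},\qquad m\lambda\zeta\le w_k.$$

The variable $S_k$ has variance $w_k$ and is a sum of independent centered terms bounded by $1$. By Lindeberg's central limit theorem, $\mathbb P\{|S_k|\ge\sqrt{w_k}\}\ge0.3$ for large $m$, uniformly in these $k$. By Chebyshev's inequality, $\mathbb P\{m_k>2w_k\}\le1/w_k$. So (3.2) shows that each event $\{\pi_kf_{\mathbf z}(k)^2\ge1/(36m)\}$ has probability at least $1/4$.

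The fraction of these $d$ events that occur has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/8$. In that case

$$\|f_{\mathbf z}-f_\rho\|_{L^2_{\rho_X}}^2\ge m^{\kappa-1}/288.$$

Any $0<\eta<\kappa-1+\gamma\tau$ has the required property. □

For the parameters of Remark 1 the dictionary is simply $\varphi_k=\mathbf 1_{\{k\}}$, and we may take $\kappa=1/2$. The squared error is then at least $m^{-1/2}/288$ with probability at least $1/8$, whereas (1.4) claims the order $m^{-5/8}$.

### 3.3. Earlier work and the role of $\zeta$

The analysis in [3] compares empirical and expected losses uniformly over $B_R$. Its sample error grows like $R_\zeta^2$, and the iteration is used to reduce $R$ from the trivial value $M^2/\lambda$. Here chaining is applied only to the noise term, which is linear in $h$, so a bound on one sublevel set of $\Omega$ extends to all $h$ by rescaling. The comparison of norms is a separate step that holds for all $h$ at once. Proposition 1 and Lemmas 2 and 3 thus replace Propositions 1–5 and Lemmas 1–3 of [3], including the concentration inequality quoted there without proof.

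The individual techniques are known, and their sources were given above. The closest general treatment we know is that of Lecué and Mendelson [6], who also separate the linear and quadratic terms and rescale along rays. They assume a small-ball condition, which the present hypotheses do not supply. The passage from fixed to random design through covariance operators appears in [17] for ridge regression and in [18] for spectral algorithms. Mourtada and Rosasco [19] avoid matrix concentration altogether, but their bounds are in expectation and use the closed form of the ridge estimator. Rates under different hypotheses are given in [20] for a kernelized elastic net and in [21] for $\ell^1$-regularization. We know of no other proof of the theorem of [3], and of no earlier counterexample to it.

**Remark 2.** For small $\zeta$, that is for $\theta>1-\tau$, condition (1.3) keeps the exponent $\Theta$ below $1/2$. This restriction comes from the starting radius $M^2/\lambda$ of the iteration. When $\tau=1$, Theorem 1(b) gives the rate $m^{-2/(2+p)}$ for every $\theta\ge0$. The fast rate therefore does not require a substantial ridge term.

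## References

[1] H. Zou, T. Hastie, Regularization and variable selection via the elastic net, J. R. Stat. Soc. Ser. B 67 (2005) 301–320.

[2] C. De Mol, E. De Vito, L. Rosasco, Elastic-net regularization in learning theory, J. Complexity 25 (2009) 201–230.

[3] Y.-L. Zhao, Y.-L. Feng, Learning performance of elastic-net regularization, Math. Comput. Modelling 57 (2013) 1395–1407.

[4] Q. Wu, Y. Ying, D.X. Zhou, Multi-kernel regularized classifiers, J. Complexity 23 (2007) 108–134.

[5] P. Bühlmann, S. van de Geer, Statistics for High-Dimensional Data, Springer, 2011.

[6] G. Lecué, S. Mendelson, Regularization and the small-ball method II: complexity dependent error rates, arXiv:1608.07681.

[7] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[8] R.M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, J. Funct. Anal. 1 (1967) 290–330.

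[9] S. van de Geer, Empirical Processes in M-Estimation, Cambridge University Press, 2000.

[10] S. Golden, Lower bounds for the Helmholtz function, Phys. Rev. 137 (1965) B1127–B1128.

[11] C.J. Thompson, Inequality with applications in statistical mechanics, J. Math. Phys. 6 (1965) 1812–1813.

[12] R. Ahlswede, A. Winter, Strong converse for identification via quantum channels, IEEE Trans. Inform. Theory 48 (2002) 569–579.

[13] D. Hsu, S.M. Kakade, T. Zhang, Dimension-free tail inequalities for sums of random matrices, arXiv:1104.1672.

[14] K. Ball, A. Pajor, The entropy of convex bodies with "few" extreme points, in: Geometry of Banach Spaces, London Math. Soc. Lecture Note Ser. 158, Cambridge University Press, 1990, pp. 25–32.

[15] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

[16] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

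[17] D. Hsu, S.M. Kakade, T. Zhang, Random design analysis of ridge regression, Found. Comput. Math. 14 (2014) 569–600.

[18] A. Celisse, M. Wahl, Analyzing the discrepancy principle for kernelized spectral filter learning algorithms, arXiv:2004.08436.

[19] J. Mourtada, L. Rosasco, An elementary analysis of ridge regression with random design, arXiv:2203.08564.

[20] Y. Feng, S.-G. Lv, H. Hang, J.A.K. Suykens, Kernelized elastic net regularization: generalization bounds, and sparse recovery, Neural Comput. 28 (2016) 525–562.

[21] A. Rastogi, T.A. Bubba, T. Helin, L. Ratti, Statistical inverse learning and $\ell^1$-regularization, arXiv:2607.07468.
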